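# Which Feed Rankings Correct Themselves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the viral-learning model of Dasaratha and He, favoring popular stories aggregates information but can entrench false ones. We ask whether some other fixed ranking avoids this trade-off. A ranking gives each story a weight, bounded away from zero and infinity, that depends on its history of being endorsed or passed over. It *guarantees* an accuracy level if, from any large pool of stories, feeds are very likely to reach that level in time proportional to the pool's size and stay there. Suppose feeds hold at least five stories and users pass over at least two. Then no monotone ranking (endorsements never hurt, passes never help) guarantees accuracy above an explicit ceiling in any symmetric limit equilibrium. Reversing one inequality removes the ceiling. Every accuracy below one is guaranteed by a ranking that is monotone except that it places a never-shown story below a story passed over once. The guarantee holds under the unique symmetric equilibrium strategy of all large societies.

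## 1 Introduction

A platform that promotes what users endorse is relying on them to screen its content. But users judge a story against the rest of their feed, and the platform chose that feed. Dasaratha and He (2026), henceforth DH, study this circularity when a story's exposure is affine in its endorsements. More weight on popularity initially makes feeds more accurate. Past a threshold, it also creates a steady state in which rational users mostly see, and therefore endorse, false stories. DH avoid the trade-off by changing the algorithm at a date chosen to suit the size of the society.

Does the trade-off come from the affine formula, or from the principle of rewarding approval? A platform could use a concave or convex function of endorsements. It could use the approval rate, as Reddit has done since 2009 in response to feedback loops (Munroe, 2009). We consider all these options at once. A story's weight may be any fixed function of its *record*, the sequence of endorsements and passes it has received, provided weights are bounded away from zero and infinity.

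Our first result is that the principle is responsible. Call a ranking *monotone* if an extra endorsement never lowers a story's weight and an extra pass never raises it. Suppose feeds hold at least five stories, and users pass over at least two and follow the majority of their feed. Then any monotone ranking that can sustain an almost entirely true feed can also sustain an almost entirely false one. It follows that there is a ceiling on the accuracy to which a monotone ranking can guarantee timely recovery in equilibrium. For rankings based on capped endorsement counts, the false feed is moreover a long-run outcome with positive probability.

Our second result is that one departure from monotonicity suffices. A *trial ranking* shows new stories very rarely. Once a story has been shown, its weight depends on how it fared in its first few showings. We choose this dependence to offset the advantage that a story gets from agreeing with the current feed. Only the greater supply of true stories remains, and it drives accuracy as close to one as desired. This holds for every signal precision, feed size and endorsement capacity. Majority rule is the unique symmetric equilibrium in all large societies, and under it the target is reached almost surely from every initial pool.

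### 1.1 Related Literature

The closest result is Proposition 5 of DH. Their switching rule attains the best steady state of the affine family, with high probability and in one equilibrium. Our rule is time-invariant, does not depend on the size of the society, and attains higher accuracy. It does use data on passes, which theirs does not. We borrow from DH several facts about majority rule and their two-step argument for equilibrium uniqueness.

Maldonado et al. (2018) study a fixed set of products whose exposure is a power of market share. As they discuss, the linear case selects the best product (Van Hentenryck et al., 2016). Our construction uses the same principle: neutral reinforcement lets a constant advantage win. Here the nonlinearity comes from Bayesian users, and the ranking must undo it. Germano and Sobbrio (2020) and Burghardt et al. (2020) show that popularity rankings can amplify inferior content when users follow behavioral rules. Sgroi (2002) and Peres et al. (2020) improve social learning by having some agents act without social information. Under our rule, every feed is generated in the same way.

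Formula (2) below adapts the degree distribution of nonlinear preferential attachment (Krapivsky, Redner and Leyvraz, 2000). The curve in (4) has the form of the Metropolis acceptance rule.

## 2 Model

The environment is that of DH, with a more general sampling rule. The state $\omega\in\{-1,1\}$ is uniform. Each of $n$ agents has a conditionally independent binary signal, or *story*, which is correct with probability $q\in(1/2,1)$. Agents act in uniformly random order and do not know their positions.

Each agent sees her own story and the realizations of $K\ge2$ stories drawn from a pool. She endorses $C$ of the $K$ slots, where $0<C<K$, and earns one unit for each correct endorsement. She chooses uniformly among slots with the same realization. Her own story then joins the pool.

Every story has a *record* $R$, a finite binary string that is empty on arrival. Whenever the story fills a slot, we append 1 if that slot is endorsed and 0 otherwise. The initial pool consists of a fixed positive number of seed stories. Their realizations and records may have any distribution that treats the two states symmetrically.

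**Definition 1.** A *ranking* is a function $f$ on records with $0<\inf f\le\sup f<\infty$. Each slot is filled independently, with probabilities proportional to $f$. The ranking is *monotone* if inserting a 1 anywhere in a record never lowers $f$ and inserting a 0 never raises it. It is a *score ranking* if it is a nondecreasing, eventually constant function of the number of 1s.

### 2.1 Discussion and Interpretation

Rankings are content-neutral and time-invariant. Monotone rankings include score rankings, increasing functions of endorsements minus passes, and increasing functions of the smoothed approval rate, whenever the weights satisfy the bounds in Definition 1.

DH's rule is asymptotically affine in endorsements, and capping the affine weight gives a score ranking. Our ceiling will not depend on the cap. Their uncapped rule has its own ceiling, since every false story keeps one unit of score. Under any path of virality weights, its long-run sampling accuracy is at most $(q+C)/(1+C)$.

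### 2.2 Strategies, Equilibrium, and Guarantees

A strategy gives the distribution $\sigma(s,k)$ of the number of positive slots endorsed, given private signal $s$ and $k$ positive slots. This number lies between $L_k=\max\{0,C+k-K\}$ and $U_k=\min\{k,C\}$. *Majority rule* chooses $U_k$ if $k>K/2$ and $L_k$ if $k<K/2$. It breaks ties by the private signal.

All strategies are taken to be symmetric in the two states. A *symmetric equilibrium* is a Bayesian Nash equilibrium in which everyone uses the same such strategy. One exists for each $n$ by Kakutani's theorem. A *limit equilibrium* is a limit of symmetric equilibria along a sequence $n\to\infty$.

We condition on $\omega=1$ and index time by the size $t$ of the pool. The *sampling accuracy* $y(t)$ is the share of total weight held by correct stories. As in DH, we evaluate a strategy by letting infinitely many agents use it.

**Definition 2.** The ranking $f$ *guarantees accuracy $\alpha$ under $\sigma$* if there is an integer $M$ such that
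$$\lim_{N\to\infty}\ \inf_{\text{pools of size }N}\ \mathbb P\big[y(t)\ge\alpha\text{ for all }t\ge MN\big]=1.$$

So an unlucky start, or a manipulation involving $N$ stories, holds accuracy below $\alpha$ for only $O(N)$ agents. Applying the Markov property at a large time $N$ shows that a guarantee also gives $\liminf_t y(t)\ge\alpha$ almost surely from every pool.

## 3 Monotone Rankings and Trial Rankings

### 3.1 Stationary Accuracies

Write $q_+=q$, $q_-=1-q$, $\ell=q/(1-q)$ and $\bar p=C/K$. Let $B_\sigma(y)$ be an agent's expected number of correct endorsements at sampling accuracy $y$. A slot holding a correct or an incorrect story is then endorsed with probability
$$p_+(y)=\frac{B_\sigma(y)}{Ky}\quad\text{or}\quad p_-(y)=\frac{C-B_\sigma(y)}{K(1-y)},\qquad\text{so}\qquad yp_+(y)+(1-y)p_-(y)=\bar p.\tag{1}$$
Both probabilities are polynomials in $y$ and $\sigma$.

Consider a story whose successive outcomes $\xi_1,\xi_2,\dots$ are independent Bernoulli($p$) variables. At record $R$, it is shown again with probability $g(R)=\kappa f(R)/(1+\kappa f(R))$, and otherwise it stops. Its expected number of showings is
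$$I(p,\kappa)=\sum_{i\ge0}\mathbb E\prod_{j=0}^{i}g(\xi_1\cdots\xi_j).\tag{2}$$
This describes a random story in a large stationary pool. In logarithmic time, its age is exponential with mean one, and it is shown at rate $\kappa f(R)$.

The function $I$ is continuous, strictly increasing in $\kappa$, and lies between $\kappa\inf f$ and $\kappa\sup f$. So there is a unique $\kappa(y)>0$, continuous in $y$, that gives $K$ showings per story:
$$qI(p_+(y),\kappa(y))+(1-q)I(p_-(y),\kappa(y))=K.\tag{3}$$
The share of showings that go to correct stories is $\Phi(y)=qI(p_+(y),\kappa(y))/K$. We call $y$ *stationary* if $\Phi(y)=y$.

**Proposition 1.** Fix $f$ and $\sigma$. A stationary accuracy exists. If $y^*$ is stationary, there is a sequence of pools of size $N$ from which $\max_{N\le t\le MN}\mathbb E|y(t)-y^*|\to0$ for every $M$. Hence $f$ guarantees $\alpha$ only if every stationary accuracy is at least $\alpha$.

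### 3.2 A Ceiling for Monotone Rankings

**Theorem 1.** Suppose $K\ge5$ and $C\le K-2$. Let $\varepsilon_0=C/(16K^3\ell^3)$, and let $f$ be monotone.

(a) Suppose majority rule has a stationary accuracy of at least $1-\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then it also has one of at most $8\ell^2\varepsilon<1/2$.

(b) There is no limit equilibrium under which $f$ guarantees accuracy $1-\varepsilon_0$.

(c) There is $\varepsilon_1\in(0,\varepsilon_0]$, depending only on $q,K,C$, with the following property. Suppose $f$ is a score ranking and the hypothesis of (a) holds with $\varepsilon\le\varepsilon_1$. Then under majority rule, from every pool, $y(t)$ converges with positive probability to a limit of at most $8\ell^2\varepsilon$.

The reason lies in how stories enter circulation. A very accurate feed must rarely show new stories, because a fraction $1-q$ of them are false. Under a monotone ranking, a new story can gain weight only by winning an endorsement. In a mostly false feed, a true story needs two other true stories beside it to do so. This has probability of order $y^2$, which is too small to replenish a share $y$. Monotonicity prevents the platform from compensating later.

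The constant is conservative. In DH's example with $q=0.55$, $K=7$ and $C=3$, the same proof shows that no monotone ranking guarantees accuracy $0.98$ in a limit equilibrium.

For $K\ge3$, the restrictions on $K$ and $C$ in part (a) cannot be relaxed.

**Proposition 2.** Suppose $K\ge3$, and either $K\le4$ or $C=K-1$. Suppose $\ell>2K^2$. Give weight $\Lambda$ to stories that have ever been endorsed and weight 1 to the rest. Under majority rule, the smallest stationary accuracy tends to one as $\Lambda\to\infty$.

### 3.3 Removing the Ceiling

**Definition 3.** Fix a nondecreasing $w:[0,1]\to[b,1]$ with $w(0)=b>0$, an integer $H\ge1$, and $\eta\in(0,b)$. The *trial ranking* sets $f(\varnothing)=\eta$. For $R\ne\varnothing$, it sets $f(R)=w(e/H)$, where $e$ is the number of 1s among the first $H$ entries of $R$ (or all entries, if there are fewer).

A trial ranking satisfies every inequality in the definition of monotonicity except $f(0)\le f(\varnothing)$. Raising $f(\varnothing)$ to $b$ would make it monotone.

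**Theorem 2.** For all $q,K,C$ and every $\alpha\in(q,1)$, there is a trial ranking such that:

(a) it guarantees accuracy $\alpha$ under majority rule;

(b) for every seed distribution, majority rule is the unique symmetric equilibrium for all sufficiently large $n$.

The curve $w$ is explicit. For $K\ge3$, let $\rho(y)$ be the probability that a story is endorsed when its side fills a share $y\le1/2$ of feeds and agents follow the majority, breaking ties by a fair coin. We choose a small $b$ and set
$$w(\rho(y))=\max\Big\{b,\frac{y}{1-y}\Big\}\quad\text{for }0\le y\le\tfrac12,\qquad w=1\text{ on }[\bar p,1].\tag{4}$$

When $\eta$ is small, stories enter circulation by lottery, so true and false ones enter in the ratio $\ell$. When $H$ is large, the trial measures their endorsement probabilities. Away from the floor $b$, (4) then weights them roughly in the ratio $y:(1-y)$. The odds that newly created weight is correct are thus about $\ell$ times the current odds, whichever side is ahead.

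## 4 Consequences for Platforms

Under majority rule, $B_\sigma(y)\ge Cy$ for $y\ge1/2$ (Lemma 4). With the ranking of Theorem 2, the equilibrium share of correct endorsements is therefore asymptotically at least $\alpha$. So a content-neutral platform can approach the full-information payoff without lengthening its feeds.

The two theorems also show what must be given up. Replacing endorsement counts by approval rates does not escape the ceiling as long as the ranking stays monotone. The trial ranking escapes it by letting a story gain exposure merely because it was drawn. Most stories, including most true ones, have then never been shown.

## 5 Overview of Techniques

For affine weights, two numbers summarize the pool. In general we must follow the whole distribution of records, and Proposition 1 reduces its stationary behavior to the scalar map $\Phi$.

Theorem 1(a) rests on one inequality, obtained by splitting a story's life at its first endorsement. For part (c), the linearized dynamics have arbitrarily large dimension. We reduce their spectrum to a scalar equation and exclude unstable roots uniformly over score rankings.

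For Theorem 2, a small $\eta$ makes trials fast relative to changes in the feed, so the dynamics become approximately one-dimensional. We establish upward drift for three nested classes of strategies. Each accuracy bound forces equilibrium behavior into the next class, and the last class contains only majority rule.

## 6 Concluding Discussion

For general monotone rankings, we show that a false feed can last for an arbitrarily large multiple of the initial pool size. We show that it can last forever only for score rankings under majority rule. In Theorem 2, the recovery factor $M$ and the required size of the society depend on $\alpha$, and we have not optimized them. The best trade-off between accuracy and speed of recovery remains open.

## A Proofs

### A.1 Preliminaries

Let $v(t)$ be the empirical distribution in the pool of pairs $(\theta,R)$, where $\theta\in\{+,-\}$ is the story's realization. For a distribution $v$, let
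$$Z=\sum_{\theta,R}f(R)v(\theta,R),\qquad \kappa=K/Z,\qquad y=\sum_Rf(R)v(+,R)/Z.$$
Writing $\delta$ for unit vectors, define
$$G(v)=\sum_\theta q_\theta\delta_{\theta,\varnothing}+\kappa\sum_{\theta,R}f(R)v(\theta,R)\big[p_\theta(y)\delta_{\theta,R1}+(1-p_\theta(y))\delta_{\theta,R0}-\delta_{\theta,R}\big].$$
The bounds on $f$ make $y$ and $G$ Lipschitz in the sum norm $\|\cdot\|$.

In each period, the count vector $tv(t)$ changes by at most $2K+1$ in norm. The conditional mean of the change is $G(v(t))+O(1/t)$, where the error accounts for a story filling two slots of one feed. In logarithmic time, the associated differential equation is
$$\dot v=G(v)-v.\tag{5}$$

**Proof of Proposition 1.** The map $\Phi:[0,1]\to(0,1)$ is continuous, so it has a fixed point.

Given a fixed point $y^*$, run the story in (2) with $p=p_\theta(y^*)$ and $\kappa=\kappa(y^*)$. Let $v^*(\theta,\cdot)/q_\theta$ be the law of the record at which it stops. The probability of being shown at $R$ is $\kappa f(R)$ times the probability of stopping at $R$. Summing over $R$ gives $\kappa\sum_Rf(R)v^*(\theta,R)=q_\theta I(p_\theta,\kappa)$. By (3), $v^*$ therefore induces the same $\kappa$ and the accuracy $y^*$. The probability of reaching $R$ is $1+\kappa f(R)$ times that of stopping there, which says that $G(v^*)=v^*$.

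Choose pools with $v(N)\to v^*$, and let $X_t=t(v(t)-v^*)$. Fix $\gamma>0$ and a finite set $A$ with $v^*(A)\ge1-\gamma$. The coordinates of $X_t$ sum to zero, so $\|X_t\|\le2\|X_t|_A\|+2\gamma t$.

The conditional mean increment of $X_t$ has norm at most $c(\|X_t\|+1)/t$. The martingale part of $X_t|_A$ has expected norm $O(|A|\sqrt t)$. So for $N\le t\le MN$,
$$\mathbb E\|X_t\|\le2\gamma MN+o(N)+2c\sum_{s=N}^{t-1}\frac{\mathbb E\|X_s\|}{s}.$$
Gronwall's inequality bounds $\limsup_N\max_t\mathbb E\|X_t\|/N$ by $\gamma$ times a constant independent of $\gamma$. Let $\gamma\to0$. ∎

For score rankings and trial rankings, records fall into finitely many classes that determine weights and transitions. We then regard $v$ as a distribution over classes, so (5) is finite-dimensional. The next lemma is a standard form of the ODE method (see Benaïm, 1999).

**Lemma 1.** Let $f$ be a score ranking or a trial ranking.

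(i) Suppose there is $s_0$ such that every solution of (5) has $y\ge a$ at all times after $s_0$. Then $f$ guarantees every accuracy below $a$.

(ii) If $v^*$ is a linearly stable rest point, then from every large enough pool in some neighborhood of $v^*$, we have $v(t)\to v^*$ with positive probability.

*Proof.* Fix $M'$ and a tolerance, and start from any pool of large size $N$. By the Azuma and Gronwall inequalities, $v(t)$ stays within the tolerance of the solution at time $\log(t/N)$ for all $t\le M'N$, except with probability $e^{-cN}$.

For (i), take an integer $M\ge e^{s_0}$. For each $t\ge MN$, apply this bound starting from time $\lfloor t/M\rfloor$, and sum over $t$.

For (ii), choose $M$ and a ball around $v^*$ such that flowing for time $\log M$ halves the distance to $v^*$ on that ball. On the successive windows $[M^iN,M^{i+1}N]$, all tracking errors are below half the radius with probability close to one. They tend to zero almost surely by Borel–Cantelli. ∎

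**Lemma 2.** Let $\sigma^j\to\sigma$ be symmetric equilibria of societies whose sizes tend to infinity. Suppose $f$ guarantees $a>1/2$ under $\sigma$. Then for large $j$, $\sigma^j(1,k)$ chooses $U_k$ for all $k\ge K/2$. If $a>q$, then $\sigma^j$ is majority rule for large $j$.

*Proof.* Take $M$ from the guarantee, and fix a large $t$. Run the $\sigma^j$ process until time $N=\lfloor t/M\rfloor$. From then on, also run a $\sigma$ process from the same pool with the same private signals. Let $d_s$ count the stories whose records differ at time $s$.

The two slot distributions are within $O(d_s/s)$ in total variation. So we can couple the feeds and endorsements to agree except with probability $O(d_s/s+\|\sigma^j-\sigma\|)$. Agreement does not increase $d_s$, and disagreement increases it by at most $2K$. Gronwall's inequality gives $\mathbb Ed_t/t=O(\|\sigma^j-\sigma\|)$, uniformly in $t$. The same bound holds for the expected difference between the two sampling accuracies.

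Let $Y_j$ be the sampling accuracy at a random position in society $j$. It follows that $\mathbb P[Y_j\ge a']\to1$ for every $a'<a$. The law of large numbers and the bounds on $f$ also give $\bar y<1$ with $\mathbb P[Y_j\le\bar y]\to1$. The likelihood ratio of a feed with $k$ positive slots is
$$\frac{\mathbb E[Y_j^k(1-Y_j)^{K-k}]}{\mathbb E[Y_j^{K-k}(1-Y_j)^k]}.$$
It equals one at $k=K/2$. For $k>K/2$, its lower limit is at least $a/(1-a)$. A private signal has likelihood ratio $\ell$ or $1/\ell$, so both claims follow. ∎

### A.2 Monotone Rankings

Normalize $f(\varnothing)=1$, and write $u=\kappa/(1+\kappa)$.

**Lemma 3.** If $f$ is monotone, then $I(p,\kappa)/u$ is nondecreasing in $p$ and $\kappa$. For $p\le p'$ with $p'>0$,
$$I(p,\kappa)\le\kappa+(1+\kappa)\frac p{p'}I(p',\kappa).\tag{6}$$

*Proof.* Replacing a 0 by a 1 cannot lower $f$, and the factor $j=0$ in (2) equals $u$. This gives the first claim.

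Let $J(p)$ be the expected number of further showings from the record $1$. It is nondecreasing in $p$ for the same reason. Since $f(0^j)\le1$, a story is shown at record $0^j$ with probability at most $u^{j+1}$. These bounds sum to $\kappa$. Since $f(0^j1R)\le f(1R)$, a first endorsement is followed by at most $J(p)$ showings in expectation. Therefore
$$u(1+pJ(p))\le I(p,\kappa)\le\kappa(1+pJ(p)).$$
Combine the upper bound at $p$ with $J(p)\le J(p')\le I(p',\kappa)/(up')$. ∎

**Proof of Theorem 1(a).** Since $K\ge5$ and $C\le K-2$, majority rule endorses no correct slot unless at least three slots are correct. So $p_+(y)\le K^2y^2/2$. Whenever $p_+(y)\le p_-(y)$, (3) and (6) give
$$\Phi(y)\le\frac{q\kappa(y)}K+(1+\kappa(y))\,\ell\,\frac{p_+(y)}{p_-(y)}.\tag{7}$$

Let $y^*\ge1-\varepsilon$ be stationary, and put $y_0=8\ell^2\varepsilon\le C/(2\ell K^3)$. Then $p_+(y_0)\le\bar p/2$, so (1) gives
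$$p_-(y_0)\ge\bar p\,\frac{1-y_0/2}{1-y_0}\ge\frac{\bar p}{1-y_0/2}\ge\frac{\bar p}{y^*}\ge p_+(y^*).$$

Let $(\kappa^*,u^*)$ and $(\kappa_0,u_0)$ correspond to $y^*$ and $y_0$. Stationarity gives
$$u^*\le I(p_-(y^*),\kappa^*)\le\frac{K\varepsilon}{1-q}.$$
If $\kappa_0\ge\kappa^*$, then Lemma 3 implies
$$\frac K{1-q}\ge I(p_-(y_0),\kappa_0)\ge\frac{u_0}{u^*}I(p_+(y^*),\kappa^*)=\frac{u_0}{u^*}\cdot\frac{Ky^*}q.$$
So $u_0\le\ell u^*/y^*$, which also holds if $\kappa_0<\kappa^*$. Since $y^*\ge1/2$, we get $u_0\le Ky_0/(4q)\le1/2$. Thus $\kappa_0\le\min\{1,Ky_0/(2q)\}$, and (7) yields
$$\Phi(y_0)\le\frac{y_0}2+\frac{\ell K^3y_0^2}C\le y_0.$$
As $\Phi(0)>0$, there is a fixed point in $(0,y_0]$. ∎

**Proof of Theorem 1(b).** Suppose there is such a limit equilibrium. Since $1-\varepsilon_0>q$, it is majority rule by Lemma 2. By Proposition 1, stationary accuracies exist and all of them are at least $1-\varepsilon_0$. This contradicts (a). ∎

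For the numerical example, take $y^*\ge0.98$ and $y_0=0.08$. Then $p_-(y_0)>\bar p/0.98$, $p_+(y_0)/p_-(y_0)<0.0136$, and $u_0\le\ell u^*/y^*<0.389$. Now (7) gives $\Phi(y_0)<0.078$.

**Proof of Theorem 1(c).** We show that every sufficiently small stationary accuracy $y$ belongs to a linearly stable and reachable rest point $v^*$. The result then follows from (a). All implied constants depend only on $q,K,C$.

*Step 1: Linearization.* Let the weights be $1=f_0\le\dots\le f_m$, where $m$ is the cap, and view $f$ as a column vector. Let $Q$ generate the chain that moves from $e$ to $e+1$ at rate $f_e$ for $e<m$. Write $W_\theta=v_\theta f$, $B_+=B_\sigma$ and $B_-=C-B_\sigma$. Then (5) reads
$$\dot v_\theta=q_\theta\delta_0+r_\theta v_\theta Q-v_\theta,\qquad r_\theta=\kappa p_\theta(y)=\frac{B_\theta(y)}{W_\theta},\qquad\frac y{1-y}=\frac{W_+}{W_-}.$$

The mean weight $\mu(\tau)=\delta_0e^{\tau Q}f$ is nondecreasing, with $\mu(0)=1$. Let
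$$\Omega(r)=\int_0^\infty e^{-\tau}\mu(r\tau)\,d\tau=1+\int_0^\infty e^{-\tau}\,d\mu(r\tau).$$
Then $I(p,\kappa)=\kappa\Omega(\kappa p)$, and $W_\theta=q_\theta\Omega(r_\theta)$ at $v^*$. Define
$$\nu_\theta(d\tau)=\frac{e^{-\tau}d\mu(r_\theta\tau)}{\Omega(r_\theta)},\qquad T_\theta(z)=\int\frac{1-e^{-z\tau}}z\,\nu_\theta(d\tau),$$
extending $T_\theta$ continuously to $z=0$. Each $\nu_\theta$ is a nonnegative measure of mass below one.

Suppose the Jacobian at $v^*$ has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. Let $x_\theta$ be the change in $\log r_\theta$ along an eigenvector. The eigenvalues of $Q$ are nonpositive, so the $\theta$ component of the eigenvector is $x_\theta r_\theta v^*_\theta Q(z+1-r_\theta Q)^{-1}$.

Use $v^*_\theta=q_\theta\delta_0(1-r_\theta Q)^{-1}$ and the identity
$$(1-rQ)^{-1}(z+1-rQ)^{-1}=\int_0^\infty e^{-\tau}\frac{1-e^{-z\tau}}ze^{r\tau Q}\,d\tau.$$
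These show that the change in $\log W_\theta$ is $T_\theta(z)x_\theta$. Let $\zeta$ be the change in the log odds of $y$, and let $a_\theta=y(1-y)B_+'(y)/B_\theta(y)$. We obtain
$$\zeta=T_+x_+-T_-x_-,\qquad(1+T_+)x_+=a_+\zeta,\qquad(1+T_-)x_-=-a_-\zeta.\tag{8}$$

*Step 2: The correct side responds weakly.* The function $B_+$ is a nonnegative combination of the terms $y^k(1-y)^{K-k}$, so $|a_+|\le K$. Hence $a_-=a_+B_+/B_-=O(y)$.

All weights are at least one, so $\kappa\le K$. Since $p_+/p_-=O(y^2)$ and $\Phi(y)=y$, (7) gives $\kappa\ge y$ for small $y$. Applying (6) to $2p_+\le p_-$ then gives $\Omega(2r_+)-1=O(y^2/\kappa)=O(y)$. On the half-plane $\operatorname{Re}z\ge0$,
$$|T_+|,\ |T_+'|\le\int\max\{\tau,\tau^2/2\}\,d\nu_+\le2\int e^{\tau/2}d\nu_+\le2(\Omega(2r_+)-1)=O(y).$$

*Step 3: There is no such eigenvalue.* Let
$$\chi=a_-\Big(1-\frac{a_+T_+}{1+T_+}\Big)^{-1},\qquad\psi=\frac1{1-\chi}.$$
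For small $y$, we have $|\psi-1|\le1/4$ and $|\psi'|\le1/4$ on the half-plane. As $\psi$ is real on the real axis, $|\operatorname{Im}\psi(z)|\le|\operatorname{Im}z|/4$.

If $x_-=0$, then (8) forces $\zeta=x_+=0$, and the eigenvector vanishes. So $x_-\neq0$, and (8) reduces to $\psi(z)+T_-(z)=0$. This fails at $z=0$, where $T_-\ge0$.

For $z\ne0$, let $\bar\nu<1$ be the mass of $\nu_-$. The equation becomes $z\psi+\bar\nu=\int e^{-z\tau}d\nu_-$, whose right side has modulus at most $\bar\nu$. Hence
$$2\bar\nu\operatorname{Re}(z\psi)+|z\psi|^2\le0.$$
But $\operatorname{Re}(z\psi)\ge-|z|^2/4$ and $|z\psi|^2\ge9|z|^2/16$, a contradiction. So $v^*$ is linearly stable.

*Step 4: Reachability.* Fix an initial pool $P$. Choose a pool $P'$ of large size $N$, close to $v^*$, whose first stories have the same realizations as those of $P$. By Lemma 1(ii), there are arbitrarily long histories from $P'$, each of positive probability, that end arbitrarily close to $v^*$.

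With positive probability, $P$ grows into a pool with the same realizations as $P'$. From there, the same sequences of signals, feeds and endorsements have positive probability, because all weights are positive. The resulting pools differ in at most $N$ records. So from $P$ we reach a large pool close to $v^*$ with positive probability, and Lemma 1(ii) applies again. ∎

**Proof of Proposition 2.** In these cases, a feed with at least two correct slots yields at least $1/2$ correct endorsements in expectation. So $p_+(y)\ge y/(2K)$. A lone incorrect slot is never endorsed, so $p_-(y)\le K(1-y)$.

Here $\Omega(r)=(1+\Lambda r)/(1+r)$, and the odds of $\Phi(y)$ are $\ell\,\Omega(\kappa p_+)/\Omega(\kappa p_-)$. For $\Lambda\ge1$, $\Omega$ is nondecreasing and $\Omega(r)/r$ is decreasing. So these odds are at least $\ell\min\{1,p_+/p_-\}$, which exceeds $y/(1-y)$ on $(0,1/2]$.

Now fix $a<1$. Uniformly on $[1/2,a]$, (3) implies $\kappa\to0$ and $\Lambda\kappa\to\infty$ as $\Lambda\to\infty$. The odds of $\Phi(y)$ are at least
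$$\frac{\ell}{1+\kappa}\cdot\frac{p_+}{p_-+1/(\Lambda\kappa)}\ge(1-o(1))\frac{\ell}{2K^2}\cdot\frac y{1-y}.$$
So for large $\Lambda$, there is no fixed point in $[0,a]$. ∎

### A.3 Trial Rankings

Let $\Sigma_1$ consist of the strategies that satisfy $\mathbb E\sigma(1,k)\ge\mathbb E\sigma(-1,k)$ for all $k$ and agree with majority rule at ties. Let $\Sigma_2\subseteq\Sigma_1$ consist of those for which $\sigma(1,k)$ chooses $U_k$ for all $k\ge K/2$. Both sets are compact and contain majority rule.

We use three facts from DH. They concern only the polynomials $B_\sigma$, and their inflow accuracy function at $\lambda=1$ is $(q+B_\sigma)/(1+C)$.

- **(F1)** If $\sigma\in\Sigma_1$ and $y\le1/2$, then $B_\sigma(y)\ge B_{\rm maj}(y)$. This is their Lemma 3.
- **(F2)** If $\sigma\in\Sigma_2$ and $1/2<y\le q$, then $B_\sigma(y)>Cy$. This is the inequality $S>yC$ in the proof of their Lemma 4, whose derivation uses only these hypotheses.
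- **(F3)** For every $q\in(1/2,1)$, $B_{\rm maj}$ is concave on $[1/2,1]$. This is their Lemma 5.

**Lemma 4.** There is a continuous, strictly increasing $\rho:[0,1/2]\to[0,\bar p]$ with $\rho(1/2)=\bar p$ such that:

(i) if $\sigma\in\Sigma_1$ and $y\le1/2$, then $p_+(y)\ge\rho(y)$;

(ii) if $\sigma\in\Sigma_2$ and $1/2<y\le q$, then $p_+(y)>\bar p>p_-(y)$;

(iii) under majority rule, if $y\ge1/2$, then $p_+(y)\ge\bar p$ and $p_-(y)\le\rho(1-y)$.

*Proof.* Part (ii) is (F2) together with (1).

Suppose $K\ge3$. Let $B_0$ be the version of $B_{\rm maj}$ in which ties are broken by a fair coin, and set $\rho(y)=B_0(y)/(Ky)$. We have $B_0\le B_{\rm maj}$, $B_0(0)=0$ and $B_0(y)+B_0(1-y)=C$.

Letting $q\downarrow1/2$ in (F3) and using this symmetry shows that $B_0$ is convex on $[0,1/2]$. So the polynomial $\rho$ is nondecreasing there. A lone dissenting slot is never endorsed, so $\rho(0)=0<\bar p=\rho(1/2)$. Thus $\rho$ is strictly increasing.

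Part (i) now follows from (F1). For (iii), the inequality $C-B_{\rm maj}(y)\le B_0(1-y)$ gives $p_-(y)\le\rho(1-y)\le\bar p$. Then (1) gives $p_+(y)\ge\bar p$.

If $K=2$, majority rule has $p_+(y)\ge\frac12$ and $p_-(y)=\frac12-(q-\frac12)y$. Take $\rho(y)=\frac12-(q-\frac12)(\frac12-y)$ and use (F1) again. ∎

For a function $V$ on $[0,1]$, define the drift
$$D^V_\sigma(y)=q(1-y)V(p_+(y))-(1-q)yV(p_-(y)).$$

**Lemma 5.** Fix $w$ and $H$, and let $V(p)=\mathbb E\,w(\mathrm{Bin}(H,p)/H)$. Fix $\beta,\gamma>0$. For all small enough $\eta$, the following holds for every $\sigma$ and every $a\in(0,1)$. If $D^V_\sigma\ge\beta$ on $[0,a]$, then the trial ranking guarantees $a-\gamma$ under $\sigma$.

*Proof.* Let $v_{\theta,i,e}$ be the mass of stories with realization $\theta$ that have had $i\le H$ trial showings, $e$ of them endorsed. Let $F_{\theta,i,e}$ be their total weight. Terms with $e\notin\{0,\dots,i\}$ are zero.

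We study (5) with $h=\sqrt\eta$ small. Implied constants do not depend on $\eta$, $\sigma$ or the initial condition. "Eventually" means at all times after one that may depend on $\eta$ but not on the initial condition.

*Step 1: Few stories have been shown.* The mass $S$ of stories with $i\ge1$ satisfies
$$\dot S=\frac{K\eta(1-S)}Z-S,\qquad bS\le Z\le\eta+S.$$
So $\dot S\ge h$ when $S\le h/2$, and $\dot S\le-S/2$ when $S\ge h\sqrt{2K/b}$. Eventually, therefore, $S$, $Z$ and $\kappa\eta$ are of exact order $h$, and $\kappa$ is of exact order $1/h$. Since $\dot v_{\theta,0,0}=q_\theta-(1+\kappa\eta)v_{\theta,0,0}$, eventually $v_{\theta,0,0}=q_\theta+O(h)$.

*Step 2: Fewer are on trial.* For $1\le i<H$,
$$\dot v_{\theta,i,e}=\kappa\big[p_\theta F_{\theta,i-1,e-1}+(1-p_\theta)F_{\theta,i-1,e}-F_{\theta,i,e}\big]-v_{\theta,i,e}.\tag{9}$$
We have $F_{\theta,0,0}\le\eta$. If the weights at stage $i-1$ are $O(\eta)$, then $\dot v_{\theta,i,e}\le\kappa(O(\eta)-bv_{\theta,i,e})$. By induction, eventually $F_{\theta,i,e}=O(\eta)$ for all $i<H$.

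Every flow between classes is then $O(h)$, as is every mass with $i\ge1$. So the total weight of each side has derivative $O(h)$. Since $Z$ is of order $h$, we get $\dot y=O(1)$.

*Step 3: Trials reflect the current feed.* Let $\pi_{\theta,i,e}=q_\theta\,\mathbb P[\mathrm{Bin}(i,p_\theta(y))=e]$. By Step 2, its time derivative is $O(1)$. Let $E_{\theta,i,e}=F_{\theta,i,e}/\eta-\pi_{\theta,i,e}$. We claim that eventually $E_{\theta,i,e}=O(h)$ for all $i<H$.

Step 1 gives the case $i=0$. If the claim holds for $i-1$, then (9) and the binomial recursion give
$$\dot E_{\theta,i,e}=-\kappa\,w(e/H)\,E_{\theta,i,e}+O(1).$$
The decay rate is at least a constant times $1/h$, so the claim holds for $i$.

*Step 4: One-dimensional drift.* Let $Y_\theta=\sum_eF_{\theta,H,e}$ be the weight of stories that have finished their trials. By Step 3,
$$\dot Y_\theta=\kappa\eta\big[q_\theta V(p_\theta(y))+O(h)\big]-Y_\theta.$$
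Let $Y=Y_++Y_-$ and $x=Y_+/Y$. By Step 2, $Y=Z-O(\eta)$ and $x=y+O(h)$. Therefore
$$\dot x=\frac{(1-x)\dot Y_+-x\dot Y_-}Y=\frac{\kappa\eta}Y\big[D^V_\sigma(x)+O(h)\big].$$
The factor $\kappa\eta/Y$ is bounded below by a positive constant. For small $h$, so is $\dot x$ whenever $x\le a$. Eventually, then, $x\ge a$ and $y\ge a-\gamma/2$. Apply Lemma 1(i). ∎

**Proof of Theorem 2.** Choose $\alpha'\in(\alpha,1)$ and let $b=(1-\alpha')/\alpha'$. Define $w$ by (4), using $\rho$ from Lemma 4 and setting $w=b$ below $\rho(0)$. Then $w$ is continuous and nondecreasing, and $w<1$ below $\bar p$. Lemma 4 gives three bounds.

- If $\sigma\in\Sigma_1$ and $y\le1/2$, then $(1-y)w(p_+)\ge y$. So $D^w_\sigma(y)\ge(2q-1)(1-y)w(p_+)>0$.
- If $\sigma\in\Sigma_2$ and $1/2<y\le q$, then $w(p_+)=1>w(p_-)$. So $D^w_\sigma(y)>q-y\ge0$.
- Under majority rule, if $1/2\le y\le\alpha'$, then $w(p_+)=1$ and $w(p_-)\le(1-y)/y$. So $D^w_\sigma(y)\ge(2q-1)(1-y)>0$.

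By continuity and compactness, there are $\beta>0$ and $\gamma\in(0,\alpha'-\alpha)$ such that $D^w_\sigma(y)\ge2\beta$ on each of
$$\Sigma_1\times[0,\tfrac12+2\gamma],\qquad\Sigma_2\times[0,q+2\gamma],\qquad\{\text{majority rule}\}\times[0,\alpha'].$$
By Bernstein's approximation theorem, we can choose $H$ with $|V-w|\le\beta$ on $[0,1]$. Then $D^V_\sigma\ge\beta$ on the same sets.

Choose $\eta$ by Lemma 5. The resulting ranking guarantees $\frac12+\gamma$ under every strategy in $\Sigma_1$, $q+\gamma$ under every strategy in $\Sigma_2$, and $\alpha$ under majority rule. This proves (a).

For $n\ge3$, every feed composition has positive probability in both states. A positive private signal thus gives a strictly higher posterior than a negative one, and a tied feed is uninformative. So every symmetric equilibrium lies in $\Sigma_1$.

Suppose there were symmetric equilibria $\sigma^j$ other than majority rule in arbitrarily large societies. Pass to a subsequence converging to some $\sigma\in\Sigma_1$. The guarantee of $\frac12+\gamma$ and Lemma 2 give $\sigma^j\in\Sigma_2$ for large $j$, so $\sigma\in\Sigma_2$. The guarantee of $q+\gamma$ and Lemma 2 then make $\sigma^j$ majority rule for large $j$, a contradiction. Since symmetric equilibria exist, (b) follows. ∎
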